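# Robust Power Sampling: Tolerating Rare Unknown Failures under Bounded Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sampling can amplify a rare failure, such as an empty response, until it dominates the output. Excluding the failure helps, but requires knowing what it is. We ask whether the power distribution of the valid responses can be sampled without knowing which responses are valid. Suppose that token sampling fails at step $t$ with probability at most $\varepsilon_t$ after any valid prefix, and that looking ahead within the valid set raises the probability of a prefix by at most a factor $C$. The model may behave arbitrarily after a failure. Given $C$ and upper bounds on the $\varepsilon_t$ whose sum is a sufficiently small multiple of $1/C$, our sampler has total variation error $O(C\sum_t\varepsilon_t)+\eta$. For fixed $C$, its query cost is polynomial in the response length $T$ and in $\log(1/\eta)$. The first error term is optimal up to a universal constant. For fixed $C$, averaged versions of the assumptions suffice at the price of a factor $T^{o(1)}$. We also construct models on which importance resampling, suffix-resampling Metropolis–Hastings and fixed-exponent Power-SMC have vanishing accuracy at every budget, while the accuracy of our sampler tends to one. The results are theoretical, and the constants are large.

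## 1 Introduction

Power sampling draws responses with probability proportional to $p(y)^\alpha$, where $p$ is a language model and $\alpha>1$. It can improve reasoning without training or a verifier (Karan & Du, 2026; Azizi et al., 2026). Its advantage over token-level temperature is lookahead: a token is preferred when the model is confident about what follows it.

The same preference rewards failures. A model is perfectly confident after it stops or enters a deterministic loop. Anonymous (2027) show that each additional candidate in importance resampling can bring the sampler closer to the power distribution while making it fail more often. They observe immediate stopping in practical samplers and improve accuracy by restricting the first token. They leave other failure modes, and the effect of Metropolis–Hastings updates and particle resampling, to future work.

This leaves two ways to protect a sampler. One can list the failures in advance, or one can keep the budget too small to find them. The first does not cover unanticipated failures, and the second gives up fidelity. A central question is whether this conflict is inherent.

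We show that it is not, provided that failures are rare at each step and the valid part of the model has bounded lookahead. We take as the target the power distribution conditioned on validity. This is the distribution one would obtain by excluding *every* failure. The sampler sees only next-token probabilities.

Our main contributions are as follows.

- Under bounded lookahead $C$ and total failure hazard $\delta$, we sample the valid power distribution with error $O(C\delta)+\eta$. The sampler needs $C$ and per-step hazard bounds that sum to a small multiple of $1/C$. It uses polynomially many queries for fixed $C$. No sampler can improve the term $C\delta$ by more than a universal factor (Sections 5.1 and 5.2).
- When the assumptions hold only on average, and no per-step bounds are supplied, the error grows by a factor $T^{o(1)}$ for fixed $C$ (Section 5.3).
- Tuning the budget cannot give such a guarantee for the three samplers defined in Section 3.2. On one family of models with $C=4$ and $\delta=\widetilde O(1/T)$, they fail at every budget (Section 4).

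## 2 Related Work

**Failures of likelihood.** Yoshida et al. (2024) show that a small amount of low-entropy contamination can determine the mode of a model. Talwar et al. (2026) report that fine-tuning a base model toward its power distribution can collapse it to short responses. The closest work is Anonymous (2027), whose Proposition 5 treats one known failure at the first token. We treat unknown failures at all positions.

**Guarantees for guided sampling.** Rohatgi et al. (2025) and Golowich et al. (2026) give polynomial guarantees for backtracking and sequential Monte Carlo when the scores of partial responses are imperfect. Our lookahead condition is a one-sided form of their bounded value error, imposed at every length and only on valid prefixes. Our problem differs because the weights of complete responses are also corrupted, by an unbounded factor. A sampler that converges to the distribution defined by those weights converges to the failures.

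**Robust sampling.** Truncated importance weights (Ionides, 2008) and pessimistic selection (Huang et al., 2025) limit the influence of complete candidates. Selecting among complete candidates can require exponentially many of them as the length grows. Gaitonde & Mossel (2025) study corrupted Markov transitions in a different problem, that of recovering a stationary distribution. Our formulation follows Huber (1964). The aim of an error independent of length parallels dimension-independent robust estimation (Diakonikolas et al., 2016; Lai et al., 2016).

**Tools.** We use branching search (Aldous & Vazirani, 1994) and Bernoulli factories (Keane & O'Brien, 1994; Holtz et al., 2011). Lee et al. (2014) previously combined factories with particle methods. The new ingredients are an audit that limits the weight below every prefix without distorting valid responses, and a schedule that makes repeated audits affordable.

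## 3 Preliminaries

### 3.1 Valid responses, hazard and lookahead

**Notation.** We fix a prompt, a finite vocabulary $\mathcal V$ and $\alpha>1$. Responses are padded deterministically after EOS to length $T$. Only prefixes of positive probability are considered. Token sampling at temperature $1/\alpha$ is

$$q(v|u)=\frac{p(v|u)^\alpha}{z_\alpha(u)},\qquad z_\alpha(u)=\sum_{v}p(v|u)^\alpha\in[\,|\mathcal V|^{1-\alpha},1\,].$$

The power distribution is $\pi_\alpha(y)\propto p(y)^\alpha$. A *query* returns $p(\cdot|u)$ for a chosen prefix $u$. We count queries and allow exact real arithmetic.

**Valid responses.** Let $S$ be a set of *valid* prefixes that is closed under taking prefixes and contains a complete response. An *exit* is an invalid prefix whose parent is valid. With $S_t$ the valid prefixes of length $t$, define

$$Z_t=\sum_{u\in S_t}p(u)^\alpha,\qquad \nu_t(u)=\frac{p(u)^\alpha}{Z_t}\quad(u\in S_t).$$

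Our target is $\pi_S=\nu_T=\pi_\alpha(\cdot\mid S_T)$. Valid responses need not be correct. The set $S$ excludes only rare failures, and the sampler never observes it.

**Hazard.** The hazard at step $t$ and the total hazard are

$$\varepsilon_t=\max_{u\in S_{t-1}}\sum_{v:\,uv\notin S}q(v|u),\qquad \delta=\sum_{t=1}^T\varepsilon_t .$$

Token sampling produces an invalid response with probability at most $\delta$.

**Lookahead.** For $u\in S_s$ and $t\ge s$, write $\nu_t(u)$ for the probability that a draw from $\nu_t$ begins with $u$. The lookahead factor of $u$ is

$$\Lambda(u)=\max_{s\le t\le T}\frac{\nu_t(u)}{\nu_s(u)} .$$

It measures how much more probable $u$ becomes once its valid continuations are taken into account. Even with $\Lambda\le4$, the ratio $\pi_S(y)/q(y)$ can be exponential in $T$, as Section 4 shows.

### 3.2 Sampling algorithms

We compare with three samplers, in the form stated by Anonymous (2027). Each has proposal $q$ and a budget $N$. The importance weight of a response is $\rho(y)=\prod_t z_\alpha(y_{<t})$.

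**Sampling importance resampling (SIR).** SIR selects one of $N$ independent responses with probability proportional to $\rho$.

**Metropolis–Hastings (MH).** The chain starts from $q$ and makes $N$ updates. An update keeps a prefix of uniform length in $\{0,\dots,T-1\}$ and redraws the rest. It accepts the new response $y'$ with probability $\min\{1,\rho(y')/\rho(y)\}$.

**Power-SMC.** At step $t$, each of $N$ particles draws a token, and its weight is multiplied by $z_\alpha(y_{<t})$. If the effective sample size $(\sum_i w_i)^2/\sum_iw_i^2$ is below $N/2$, the particles are resampled and their weights are reset. We allow any unbiased resampling scheme, including systematic resampling. The output is selected by weight. The exponent is fixed throughout.

## 4 Motivation: When no budget works

A small budget may avoid a rare failure, and a large budget may be needed for lookahead. These two ranges need not overlap.

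**Theorem 1.** *Fix $\alpha>1$. For every sufficiently large $n$, there is a model with $T=\Theta(n\log^2n)$ and a vocabulary of size polynomial in $n$, together with a valid set and a set of correct responses, for which the following hold.*

1. *Every valid prefix has $\Lambda\le4$, the total hazard is $O(\log n/n)$, and $\pi_S$ has accuracy $1-O(1/n)$.*
2. *Token sampling at any positive temperature and $\pi_\alpha$ have accuracy $O(1/n)$. So do SIR, MH and Power-SMC, uniformly over all $N$.*
3. *The sampler of Theorem 4, with $C=4$ and $\eta=1/n$, has accuracy $1-n^{-1+o(1)}$ and makes polynomially many queries in expectation.*

In the model, one of many equally likely opening tokens leads to a deterministic loop. The others lead to a long task in which mistakes cause later uncertainty. Small budgets lose the correct responses, and large budgets find the loop. Every next-token distribution is uniform on its support, so a probability threshold cannot single out the bad opening. A stopping rule does not remove it either, because the loop contains no EOS.

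**Takeaway 1.** Limiting the budget does not always separate the benefit of power sampling from its failures.

## 5 Sampling Fidelity under Unknown Failures

Throughout, $K$ is a sufficiently large universal constant, $C\ge1$, $\eta\in(0,1/2)$ and $J=\lceil5+\alpha\log_2|\mathcal V|\rceil$. All constants implied in this section are universal.

### 5.1 An error that does not grow with length

**Theorem 2.** *Suppose $\Lambda(u)\le C$ for every valid prefix. There is a sampler that, given $C$, $\eta$ and bounds $\bar\varepsilon_t\ge\varepsilon_t$ with $\sum_t\bar\varepsilon_t\le1/(KC)$, has an output distribution $\mu$ satisfying*

$$\mu(y)\ \ge\ (1-KC\delta-\eta)\,\pi_S(y)\qquad\text{for every }y.$$

*Its expected number of queries is at most $(2CT)^{\chi}\,J\log(J/\eta)$ with $\chi=O(\log^2(2C))$. Moreover:*

- *If $\sum_t\bar\varepsilon_t\le(KC)^{-7}$, one can take $\chi=O(1)$.*
- *If no per-step bounds are given but $\delta\le1/(KC)$, the same guarantee holds with $\chi=O(\log(2C)\log(2T))$.*

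In particular $\mathsf{TV}(\mu,\pi_S)\le KC\delta+\eta$. For every task, the accuracy of $\mu$ is at least $1-KC\delta-\eta$ times that of $\pi_S$.

The choice $\bar\varepsilon_t=1/(KCT)$ requires no information beyond $C$. It covers every model whose hazard is at most this value at each step. A known vulnerable position, such as the first token, can be given a constant share of the total instead.

The error depends on the true hazard $\delta$, and not on the supplied bounds. The guarantee also holds simultaneously for every set $S$ that meets the assumptions. Spending more queries decreases $\eta$ and leaves the term $KC\delta$ unchanged.

### 5.2 The error is optimal

A failure can imitate a token that lookahead legitimately favors. Some amplification is therefore unavoidable.

**Theorem 3.** *For every $\alpha>1$, $C\ge1$, even $T$ and $\varepsilon\in(0,1/4]$, there is a model with two valid sets $S,S'$ as follows. Both have $\Lambda\le C$, per-step hazards at most $\varepsilon$, and total hazard $\delta=\varepsilon T/2$. Every distribution $\mu$ satisfies*

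$$\max\{\mathsf{TV}(\mu,\pi_S),\mathsf{TV}(\mu,\pi_{S'})\}\ \ge\ \frac{C\delta}{2(1+C\delta)} .$$

The bound applies even to a sampler that knows the whole model. Together, Theorems 2 and 3 identify the minimax error as $\Theta(\min\{1,C\delta\})$.

### 5.3 Assumptions that hold on average

A model may have exceptional prefixes with large hazard or large lookahead. To allow them, define

$$\delta_{\rm av}=\sum_{t=1}^T\frac1{Z_t}\sum_{\text{exits }x,\ |x|=t}p(x)^\alpha,\qquad \beta=\max_t\ \nu_t\{y:\Lambda(u)>C\text{ for some prefix }u\text{ of }y\}.$$

If $\delta\le1/2$, then $\delta_{\rm av}\le2\delta$.

**Theorem 4.** *Let $\Gamma=\exp\big(K\sqrt{\log T\,\log(2C)}+K\log(2C)\big)$. There is a sampler that is given $C$ and $\eta$ and makes at most $(2CT)^{O(1)}J\log(J/\eta)$ queries in expectation. For every valid set with $\beta+\Gamma\delta_{\rm av}\le1/16$, it satisfies*

$$\mathsf{TV}(\mu,\pi_S)\le\beta+\Gamma\delta_{\rm av}+\eta .$$

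For fixed $C$, we have $\Gamma=T^{o(1)}$.

**Takeaway 2.** Under bounded lookahead and small hazard, high fidelity on valid responses is compatible with a low failure rate.

## 6 Constructing the Sampler

After normalization, the valid weight below a valid prefix is $O(C)$. We would like to discard prefixes that have much more weight below them. The difficulty is that a valid prefix also inherits the weight of the failures below it. We therefore control short intervals first and combine them into longer ones.

### 6.1 Filters

A *system* is a finite forest with levels $a,\dots,b$ and nonnegative edge weights. Its *leaves* are the nodes at level $b$. For a descendant $y$ of $x$, let $Q(x,y)$ be the product of the weights between them, with $Q(x,x)=1$. Sums involving $Q(x,\cdot)$ run over descendants of $x$.

For a language model we will use

$$Q(x,y)=p(y|x)^\alpha\,c_{|x|}/c_{|y|},\tag{1}$$

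where $c_t$ estimates $Z_t$.

A system has two sets $P\subseteq S$ of *protected* and *valid* nodes, each closed under taking ancestors. They appear only in the analysis. Fix an integer $B\ge1$ and set $D=32B$. The system has *leak at most $\Delta$* if every protected node $u$ satisfies

$$\sum_{y\in S,\ |y|=t}Q(u,y)\le B\quad\text{for every }t,\qquad\sum_{\text{exits }x}Q(u,x)\le\Delta .\tag{2}$$

A *filter of width $M\ge1$* consists of functions $0\le\kappa_a\le\dots\le\kappa_b\le1$ on the leaves and a procedure $\mathsf{Draw}$. On any node $x$, the procedure returns the leaf $y$ with probability

$$Q(x,y)\,\kappa_{|x|}(y)/M,$$

and otherwise returns nothing. The *cost* of the filter bounds the expected number of queries of a call, for every $x$. The filter is *exact* if $\kappa_a(y)=1$ for every protected leaf. The width can always be increased by discarding outputs at random.

The *load* of $x$ is $L(x)=\sum_yQ(x,y)\kappa_{|x|}(y)$. It is at most $M$, because $L(x)/M$ is a probability.

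**Lemma 5.** *The invalid leaves contribute at most $M\sum_{\text{exits }x}Q(u,x)$ to the load of a valid node $u$. Hence every protected node has load at most $B+\Delta M$.*

The width thus bounds the amplification of every possible failure. We need an exact filter of width $D$ on all $T$ steps.

### 6.2 Auditing and merging

An audit draws a path and then restarts the filter from each node on it. Unusually frequent success reveals a large load. A Bernoulli factory removes the effect of false alarms exactly.

**Lemma 6 (Audit).** *Let $\theta\ge1$. A filter of width $M$ and cost $R$ on $n$ steps yields a filter of width $16\theta$ and cost $(2nM)^{O(1)}R$. The new filter is exact if the old one is exact and $\theta\ge B+\Delta M$.*

Merging treats blocks as single steps. It connects them by a branching process and audits only the block boundaries.

**Lemma 7 (Merge).** *Suppose the steps are split into $n$ consecutive blocks, each with a filter of width $M$ and cost $R$. Then there is a filter on all the steps with width $DM$ and cost $(2nDM)^{O(1)}R$. It is exact if the block filters are exact and $2n^2DM\Delta\le1$.*

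### 6.3 Scheduling the audits

Auditing every position after every merge keeps the width at $D$, but has quasi-polynomial cost. Auditing only boundaries is cheaper, but the width grows after each merge. We use the cheap method inside blocks of very small hazard. We use the expensive method only on the short sequence of these blocks.

**Proposition 8.** *Consider a system with at most $T$ steps, each having a filter of width $D$ and cost $1$. Let $\ell=\max\{1,\lceil\sqrt{\log_DT}\rceil\}$. For each row below, one can construct a filter of width $D$ with the stated cost. It is exact if the one-step filters are exact and the condition holds. Here $\lambda_t$ is a known bound on the weight from any protected node to the exits at level $t$.*

| | Condition | Cost |
|---|---|---|
| (i) | leak at most $D^{-5\ell}$ | $(DT)^{O(1)}$ |
| (ii) | leak at most $\sum_t\lambda_t\le D^{-6}$ | $(DT)^{O(1)}$ |
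| (iii) | leak at most $\sum_t\lambda_t\le1/64$ | $(DT)^{O(\log^2D)}$ |
| (iv) | leak at most $1/64$ | $(DT)^{O(\log D\,\log(2T))}$ |

In Lemmas 6 and 7 and Proposition 8, the widths and costs hold for every system. Only exactness depends on the leak.

The final sampler estimates $c_1,\dots,c_T$ in order, using these filters. It then calls $\mathsf{Draw}$ on the empty prefix until it obtains a response. Appendix A contains all the proofs.

**Takeaway 3.** To limit unknown failures, it suffices to limit the weight below every prefix.

## 7 Conclusion

We showed that, under bounded lookahead and small hazard, the valid power distribution can be sampled with optimal error up to a constant, without a description of the failures. We also showed that budget tuning cannot provide this guarantee for SIR, MH or fixed-exponent Power-SMC.

The construction is not yet practical, and we report no experiments. We have not verified bounded lookahead for trained models. It can fail, for example, when valid responses differ greatly in length. Theorem 1 does not cover blockwise MH or annealed Power-SMC. Two mathematical questions remain: whether Theorem 2 holds at polynomial cost without per-step bounds, and whether the dependence on $T$ in Theorem 4 can be removed.

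## A Proofs and Supporting Calculations

Every subroutine call uses fresh randomness. If each call has conditional expected cost at most $R$, the expected total cost is at most $R$ times the expected number of calls. We use this fact without further mention.

### A.1 Exact corrections with coins

The next lemma is a special case of results of Holtz et al. (2011). We include a short proof by randomized telescoping, in the manner of Rhee & Glynn (2015).

**Lemma 9.** *Let $f:[0,1]\to[1/4,3/4]$ be smooth. Given a coin of unknown bias $r$, one can flip a coin of bias $f(r)$. The expected number of flips is bounded by a constant that depends only on $f$.*

*Proof.* Put $f_n(z)=f(z)-z(1-z)f''(z)/(2n)$. Let $X_n$ be the mean of the first $n$ flips.

Given $X_{2n}=z$, the variable $X_n$ is hypergeometric and symmetric about $z$. Its variance is $z(1-z)/(2n-1)$. Its fourth central moment is $O(n^{-2})$, by Hoeffding's inequality for sampling without replacement. Taylor expansion gives, uniformly in $z$,

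$$\mathbb E[f_n(X_n)\mid X_{2n}=z]=f(z)+\frac{z(1-z)f''(z)}{4n}-\frac{z(1-z)f''(z)}{2n}+O(n^{-2}).$$

The right side is $f_{2n}(z)+O(n^{-2})$. Thus $d_n=f_{2n}(X_{2n})-\mathbb E[f_n(X_n)\mid X_{2n}]$ satisfies $|d_n|\le A/n^2$ for a constant $A$. It can be computed from the flips without knowing $r$.

Choose $n_0$ such that $|f_{n_0}-f|\le1/8$ and $4A/(3n_0^2)\le1/8$. Draw $k\ge0$ with probability $\frac34 4^{-k}$ and flip the coin $2^{k+1}n_0$ times. Output heads with probability

$$f_{n_0}(X_{n_0})+\tfrac43\,4^k\,d_{2^kn_0}\in[0,1].$$

The expectation telescopes to $\lim_n\mathbb E f_n(X_n)=f(r)$. The expected number of flips is $3n_0$. ∎

We use the lemma in two ways.

**Flattening.** Fix a smooth non-decreasing $\sigma$ that equals $0$ on $[0,2/3]$ and $1$ on $[3/4,1]$. Let $\varphi(r)=r+(1-r)\sigma(r)$. Then $\varphi$ is non-decreasing, and

$$r\le\varphi(r)\le\min\{1,3r/2\},\qquad\varphi(r)=1\ \text{ for }r\ge3/4 .$$

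The function $\psi(r)=\varphi(r)/(2r)$, with $\psi(0)=1/2$, is smooth and takes values in $[1/2,3/4]$. Suppose an outcome has survived a test of probability $r$ that we can repeat. Keeping it with probability $\psi(r)$ changes its survival probability to $\varphi(r)/2$. This takes $O(1)$ further tests in expectation.

**Doubling.** Suppose a procedure returns $y$ with probability $m(y)$, where $r=\sum_ym(y)\le1/8$. Run it four times and take the first output. This returns $y$ with probability $m(y)s(r)$, where $s(r)=\sum_{i=0}^3(1-r)^i$.

On $[0,1/8]$ we have $2/s(r)\in[1/2,0.61]$. Extend this function smoothly to $[0,1]$ with values in $[1/4,3/4]$. Keeping the output with that probability returns $y$ with probability exactly $2m(y)$. This takes $O(1)$ calls in expectation.

### A.2 Loads and audits

**Proof of Lemma 5.** Each invalid leaf $y$ below $u$ descends from a unique exit $x$ below $u$. Since $\kappa_{|u|}(y)\le\kappa_{|x|}(y)$, these leaves contribute at most $\sum_xQ(u,x)L(x)\le M\sum_xQ(u,x)$. For protected $u$, the valid leaves contribute at most $B$ by (2). ∎

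**Proof of Lemma 6.** Let $m=\lceil8M\log(4n)/\theta\rceil$ and $\omega=m\theta/M$, so that $\omega\ge8\log(4n)$. To *test* a node $x$, call $\mathsf{Draw}(x)$ independently $m$ times. The node passes if at most $2\omega$ calls return a leaf. The number of such calls is binomial with mean $\omega L(x)/\theta$. Chernoff bounds give

$$\mathbb P(x\text{ fails})\le e^{-\omega/3}\le\frac1{4n}\quad\text{if }L(x)\le\theta,$$

$$\mathbb P(x\text{ passes})\le e^{-\omega L(x)/(8\theta)}\le e^{-L(x)/\theta}\quad\text{if }L(x)\ge4\theta .$$

Let $r_t(y)$ be the probability that the ancestors of $y$ at levels $t,\dots,b-1$ all pass. Define

$$\kappa'_t(y)=\kappa_t(y)\,\varphi(r_t(y)).$$

Both factors are non-decreasing in $t$. Drawing $y$, testing its ancestors and flattening returns $y$ with probability $Q(x,y)\kappa'_{|x|}(y)/(2M)$. This uses $O(nm)$ calls in expectation.

Every new load $L'(x)$ is at most $4\theta$. This is immediate if $L(x)\le4\theta$, which includes the leaves. Otherwise $r_{|x|}(y)\le e^{-L(x)/\theta}$ for every $y$ below $x$, and so

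$$L'(x)\le\tfrac32L(x)e^{-L(x)/\theta}\le\theta .$$

Let $k\ge0$ be the least integer with $2^k\cdot16\theta\ge2M$. Increase the width to $2^k\cdot16\theta$, and then double the output probabilities $k$ times. Before each doubling the width is at least $32\theta$, so the probability of an output is at most $1/8$, as required. The doublings multiply the cost by $2^{O(k)}\le(2M)^{O(1)}$. The final width is $16\theta$.

Suppose $\theta\ge B+\Delta M$ and $y$ is protected. By Lemma 5, every ancestor of $y$ has load at most $\theta$. Hence $r_t(y)\ge3/4$ and $\kappa'_t(y)=\kappa_t(y)$. ∎

### A.3 Merging blocks

**The coarse system.** Let $a_0<\dots<a_n$ be the block boundaries. Suppose block $j$, between $a_{j-1}$ and $a_j$, has a filter $\kappa^{(j)}$ of width $M$. The *coarse system* keeps only the nodes at the boundaries and inherits $P$ and $S$. Its edges in step $j$ have weights

$$\widetilde Q(w,w')=Q(w,w')\,\kappa^{(j)}_{a_{j-1}}(w').$$

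The block procedures are exact one-step filters of width $M$ for this system.

The coarse system has leak at most $M\Delta$. The first bound in (2) persists because $\widetilde Q\le Q$. For the second, apply Lemma 5 inside block $j$ to each valid node at level $a_{j-1}$. The weight from a protected node to the coarse exits at level $a_j$ is then at most $M$ times its weight to the original exits in that block. Summing over $j$ proves the claim.

**Composition.** A coarse filter $\widetilde\kappa$ of width $M'$ gives a filter of width $MM'$ for the original system. For a node at level $t$, let $j\ge1$ be the least index with $t\le a_j$. Call the procedure of block $j$, and then call the coarse procedure on its output. This realizes

$$\kappa_t(y)=\kappa^{(j)}_t(y_{1:a_j})\ \prod_{i>j}\kappa^{(i)}_{a_{i-1}}(y_{1:a_i})\ \widetilde\kappa_j(y),$$

where $y_{1:s}$ is the ancestor of $y$ at level $s$. As $t$ increases, each factor increases or is dropped, so $\kappa_t$ is non-decreasing. The filter is exact if all its components are exact.

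**Proof of Lemma 7.** We first construct a coarse filter of width $2W$, where $W=n^2D$.

Start a branching process with one individual at a coarse node $x$ of level $j$. An individual at a non-leaf node $w$ calls its block procedure a $\mathrm{Poisson}(M)$ number of times. Each output becomes a child. The numbers of children at the different nodes $w'$ are therefore independent Poisson variables with means $\widetilde Q(w,w')$.

Abort as soon as there are more than $W$ individuals in total. If the process ends without aborting, choose a uniform index in $\{1,\dots,W\}$. If it is the index of an individual at a leaf, return that leaf.

For a leaf $y$, consider the following *spine process*. Place one individual at each coarse node on the path from $x$ to $y$, and start an independent copy of the branching process from each of them. Let $r_j(y)$ be the probability that the total size is at most $W$. It is non-decreasing in $j$, since a later start removes individuals.

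A Poisson variable $X$ satisfies $\mathbb E[Xg(X)]=\mathbb E[X]\,\mathbb E[g(X+1)]$. Applying this once at each level shows that the procedure returns $y$ with probability

$$\widetilde Q(x,y)\,r_j(y)/W.$$

Simulating the spine process, with the same abort rule, gives a coin of bias $r_j(y)$. Keep the output with probability $\psi(r_j(y))$. We obtain a coarse filter of width $2W$ with $\widetilde\kappa_j=\varphi(r_j)$. Each simulation expands at most $W$ individuals, so the cost is $O(WMR)$.

Now let $y$ be protected. By (2), its spine process has at most $(n+1)^2B$ valid individuals in expectation. It has at most $nM\Delta$ individuals at exits in expectation. If there is no individual at an exit, all individuals are valid. Therefore, when $2n^2DM\Delta\le1$,

$$1-r_j(y)\le\frac{(n+1)^2B}{W}+nM\Delta\le\frac18+\frac18 .$$

Thus the coarse filter is exact.

Audit it with $\theta=2B$. The condition of Lemma 6 holds because $M\Delta\cdot2W\le1\le B$. The resulting width is $16\theta=D$. Composition gives width $DM$. ∎

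### A.4 The audit schedule

Two recursions are used to prove Proposition 8.

**Full audits.** Suppose a system has at most $D^k$ steps, each with a filter of width $D$ and cost $R$. Then it has a filter of width $D$ and cost $D^{O(k^2)}R$. This filter is exact if the one-step filters are exact and $\Delta\le D^{-5}$.

To see this, use induction on $k$. Split the steps into at most $D$ blocks of length at most $D^{k-1}$. Merging their filters gives width $D^2$, and is exact because $2D^4\Delta\le1$. An audit with $\theta=2B$ restores width $D$, and is exact because $D^2\Delta\le1$. The two operations multiply the cost by $D^{O(k)}$.

**Boundary audits: proof of (i).** We claim that, for $0\le i\le\ell$, every interval of at most $D^{i\ell}$ steps has a filter of width $D^{i+1}$. The case $i=0$ is given. To pass from $i$ to $i+1$, merge at most $D^\ell$ blocks of width $D^{i+1}\le D^\ell$. The merge is exact because

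$$2D^{2\ell}\cdot D\cdot D^\ell\cdot D^{-5\ell}\le1 .$$

Each merge multiplies the cost by $D^{O(\ell)}$.

Since $T\le D^{\ell^2}$, we obtain a filter of width $D^{\ell+1}$ on all the steps. Audit it once with $\theta=2B$. This is exact because $D^{\ell+1}\Delta\le1$. The total cost is $D^{O(\ell^2)}$, which is $(DT)^{O(1)}$ because $\ell^2\le2\log_DT+2$.

**Proof of (ii).** Partition the steps greedily into maximal blocks with $\sum\lambda_t\le D^{-5\ell}$. A step that exceeds this bound forms a block by itself. Any two consecutive blocks together exceed the bound. Hence there are at most $2D^{5\ell}+1\le D^{6\ell}$ blocks.

Each block has an exact filter of width $D$, either by (i) or because it is a single step. The coarse system has leak at most $D\cdot D^{-6}=D^{-5}$. Apply full audits to it with $k=6\ell$. This multiplies the cost by $D^{O(\ell^2)}$. Composition gives width $D^2$, and a last audit with $\theta=2B$ gives width $D$.

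**Proof of (iii) and (iv).** Filters of width $D$ on two adjacent intervals give a filter of width $D^2$ on their union. From the first interval, call the two procedures in succession. From the second, call its procedure and keep the output with probability $1/D$.

If $\Delta\le1/64$, an audit with $\theta=B+M/64$ preserves exactness. It changes the width from $M$ to

$$D/2+M/4\le\max\{D,M/2\}.$$

So $O(\log D)$ audits restore width $D$. Joining two intervals in this way multiplies the cost by $(DT)^{O(\log D)}$.

For (iv), join the single steps along a balanced binary tree of depth $O(\log(2T))$. For (iii), partition greedily with threshold $D^{-6}$ into at most $2D^6+1$ blocks. Use (ii) or a one-step filter on each block. Then join the blocks along a tree of depth $O(\log D)$. ∎

### A.5 Proofs of Theorems 2 and 4

Set $B=\lceil4C\rceil$, so that $D\le160C$, and set $c_0=Z_0=1$. Call $c_s$ *accurate* if $1/2\le Z_s/c_s\le2$. Suppose $c_0,\dots,c_{t-1}$ are accurate and a trial value $c_t$ satisfies $Z_t/c_t\le2$. Consider the system (1) on levels $0,\dots,t$.

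**Valid weight.** For $u\in S_s$ with $\Lambda(u)\le C$ and $s<s'\le t$,

$$\sum_{y\in S_{s'}}Q(u,y)=\frac{c_s}{Z_s}\cdot\frac{Z_{s'}}{c_{s'}}\cdot\frac{\nu_{s'}(u)}{\nu_s(u)}\le4C\le B.\tag{3}$$

The total weight from the root to the exits is at most $2\delta_{\rm av}$.

**One-step filters.** One query at a node $x$ of level $s-1$ gives its total outgoing weight $w=z_\alpha(x)c_{s-1}/c_s$. If $w\le D$, then with probability $w/D$ return $xv$, where $v\sim q(\cdot|x)$. Otherwise return nothing. A call at level $s$ returns its input with probability $1/D$. This filter has width $D$. It is exact when the leak is at most $1$, since protected nodes then have $w\le B+1$.

**The setting of Theorem 2.** Take $P=S$. At a valid parent of level $s-1$, the weight to exits is at most $\varepsilon_s/(1-\varepsilon_s)\le2\varepsilon_s$ times the weight to valid children. By (3), we may take $\lambda_s=2B\bar\varepsilon_s$, and the leak is at most $2B\delta$.

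For $K\ge64\cdot160$, the three cases of the theorem satisfy conditions (iii), (ii) and (iv) of Proposition 8, respectively. They also satisfy $\delta\le1/(64D)$.

**The setting of Theorem 4.** Let $\Delta=D^{-5\ell}$ and use Proposition 8(i). Protect a valid node if every prefix $u$ of it, including itself, has $\Lambda(u)\le C$ and weight at most $\Delta$ to exits. Then (2) holds.

Let $U$ consist of the minimal valid nodes that have $\Lambda\le C$ and weight greater than $\Delta$ to exits. Their subtrees are disjoint, so

$$\Delta\sum_{u\in U}Q(\varnothing,u)\le2\delta_{\rm av}.$$

Each $u\in U$ has level $s<t$. Hence $\nu_t(u)\le C\nu_s(u)\le2C\,Q(\varnothing,u)$. The $\nu_t$-probability of an unprotected leaf is therefore at most

$$\xi=\beta+4C\delta_{\rm av}/\Delta .$$

**The root load.** In the setting of Theorem 2, put $\xi=0$. In both settings, put $\zeta=2D\delta_{\rm av}$. We have an exact filter of width $D$, so by Lemma 5 its root load $F$ satisfies

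$$(1-\xi)\frac{Z_t}{c_t}\le F\le\frac{Z_t}{c_t}+\zeta .\tag{4}$$

For Theorem 2, $\zeta\le4D\delta\le1/16$. For Theorem 4,

$$\xi+2\zeta\le\beta+D^{7\ell}\delta_{\rm av}\le\beta+\Gamma\delta_{\rm av}\le1/16$$

when $K$ is large enough. Thus $\xi,\zeta\le1/16$ in both settings.

**Estimating $c_t$.** Begin with the trial value $2c_{t-1}\ge Z_{t-1}\ge Z_t$. Estimate $F$ within $1/16$ from the success rate of $O(D^2\log(TJ/\eta))$ calls at the root. By Hoeffding's inequality, the estimate fails with probability at most $\eta/(2TJ)$. Accept the trial value if the estimate is at least $5/8$. Otherwise halve it and repeat, for at most $J$ trials.

Suppose the estimates do not fail. On acceptance, (4) gives $Z_t/c_t\ge5/8-1/16-1/16=1/2$, so $c_t$ is accurate. On rejection, (4) gives $Z_t/c_t<(11/16)/(15/16)<1$. The next trial then still satisfies $Z_t/c_t\le2$.

It remains to bound the number of trials. The lower bound on $z_\alpha$ gives $(1+\delta_{\rm av})Z_t\ge|\mathcal V|^{1-\alpha}Z_{t-1}$. The first trial therefore has $Z_t/c_t\ge|\mathcal V|^{1-\alpha}/8$. A trial with $Z_t/c_t\ge1$ is accepted, so $J$ trials suffice. By induction, all the $c_t$ are accurate with probability at least $1-\eta/2$.

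**The output.** With accurate values, a call at the root succeeds with probability $F/D\ge1/(3D)$. Make at most $\lceil3D\log(2/\eta)\rceil$ calls and return the first output. If all calls fail, or if some $c_t$ was never accepted, return a token sample.

Conditional on accurate values and a successful call, each protected response $y$ has probability

$$\frac{Q(\varnothing,y)}F=\frac{Z_T/c_T}{F}\,\pi_S(y)\ \ge\ (1-2\zeta)\,\pi_S(y).$$

The conditioning event has probability at least $1-\eta$.

In Theorem 2, every valid response is protected and $2\zeta\le8D\delta\le KC\delta$. This proves the pointwise bound. In Theorem 4, the conditional TV error is at most $\xi+2\zeta\le\beta+\Gamma\delta_{\rm av}$, and averaging proves the claim.

The sampler makes $O(TJD^2\log(TJ/\eta))$ calls to the filters of Proposition 8. Their cost bounds hold even when an estimate fails. This gives the stated query bounds. ∎

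### A.6 Proof of Theorem 3

The model consists of $T/2$ independent pairs of tokens. The first token of a pair is $a$, $a'$ or $o$, with $q$-probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$. This is arranged by taking $p\propto q^{1/\alpha}$. After $a$ or $a'$, the second token is deterministic. After $o$, its distribution has $z_\alpha=1/C$. Such a distribution exists by continuity when the vocabulary is large enough.

Let $S$ forbid pairs that begin with $a$, and let $S'$ forbid pairs that begin with $a'$. Each set has total hazard $\varepsilon T/2$. By independence, $\Lambda=1$ between pairs. Inside a pair, $\Lambda\le C$ because the next value of $z_\alpha$ lies in $[1/C,1]$.

Under $\pi_S$, each pair independently begins with $a'$ with probability

$$\frac{\varepsilon}{\varepsilon+(1-2\varepsilon)/C}\ge\frac{C\varepsilon}{1+C\varepsilon}.$$

Under $\pi_{S'}$ this never happens. Therefore

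$$\mathsf{TV}(\pi_S,\pi_{S'})\ge1-(1+C\varepsilon)^{-T/2}\ge\frac{C\delta}{1+C\delta}.$$

The triangle inequality completes the proof. ∎

### A.7 Proof of Theorem 1

**The model.** Set

$$G=\lfloor n/\log n\rfloor,\quad m=\lceil3\log n\rceil,\quad h=\lceil4n\log n\rceil,\quad k=\lceil n^{10/(\alpha-1)}\rceil,\quad\gamma=k^{1-\alpha}\le n^{-10}.$$

The first token is uniform over $G$ openings. One opening is the *trap*, after which the model repeats a fixed token. After any other opening, the second token is uniform over $k$ tokens, and $m$ phases follow.

A phase consists of a uniform *plan bit*, then $h$ rounds, and then a check of the plan bit. A round consists of a uniform bit followed by its check. A *check* is one token. It is deterministic if the bit is $1$, and uniform over $k$ tokens if the bit is $0$. Its value of $z_\alpha$ is accordingly $1$ or $\gamma$. The length is $T=2+2m(h+1)$.

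A prefix is valid if it does not begin with the trap, so $\delta=1/G\ge\log n/n$. A response is correct if it is valid and all its bits are $1$.

**Parts 1 and 3.** At any time, at most two bits await their checks. Under $\nu_s$ they are independent and uniform. The valid continuation weight of a prefix is a common factor times a factor $1$ or $\gamma$ for each such bit that gets checked. Each of these factors has mean at least $1/2$, so $\Lambda\le4$.

The accuracy of $\pi_S$ is $(1+\gamma)^{-m(h+1)}\ge1-T\gamma$. Part 3 follows from Theorem 4, with $\beta=0$ and $\delta_{\rm av}=1/(G-1)$.

**Token sampling and the power distribution.** Temperature does not change the model, and its accuracy is at most $2^{-(T-2)/2}$. Normalize $\rho$ to equal $1$ on the trap response. Every other response has $\rho\le\gamma$. Hence $\pi_\alpha$ avoids the trap with probability at most $\gamma/\delta$.

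**SIR and Power-SMC after finding the trap.** Let $I\sim\mathrm{Binomial}(N,\delta)$ count the initial trap tokens. In SIR, the share of weight outside the trap is at most $\gamma N/I$ when $I\ge1$.

In Power-SMC, the weights are equal after the first token, so there is no resampling there. The same bound on the share holds after reweighting at the second token. From then on the share is a supermartingale. Indeed, trap weights are multiplied by $1$, other weights are multiplied by at most $1$, and resampling is unbiased. For both samplers,

$$\mathbb P(\text{correct},\ I\ge1)\le\gamma\,\mathbb E\!\left[\frac{2N}{I+1}\right]\le\frac{2\gamma}\delta .$$

If $N>n$, then $\mathbb P(I=0)\le e^{-\delta n}\le1/n$. If $N\le n$, SIR has accuracy at most $n2^{-(T-2)/2}$. It remains to treat Power-SMC with $N\le n$ and $I=0$.

**Power-SMC with few particles.** This is the usual loss of diversity in a finite population. Drawing a bit multiplies all weights equally, so resampling occurs only after checks. Call a particle *live* if every bit checked so far is $1$. Let $\mathcal B$ be the event that some resampling step selects a non-live particle while a live one exists.

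Before $\mathcal B$ occurs, and while a live particle exists, all live particles have the same weight. Every other particle has at most $\gamma$ times that weight. Unbiasedness gives $\mathbb P(\mathcal B)\le TN^2\gamma$.

Fix a phase and condition on the past. Let $X$ be the fraction of live particles whose plan bit is $1$. Set $X=0$ if none is live or $\mathcal B$ has occurred. Put $H=X(1-X)$. After the plan bit, $\mathbb EX\le1/2$.

In a round, each of the $j$ live particles stays live independently with probability $1/2$. Given the number $j'$ of survivors, they form a uniform subset, so $\mathbb EX$ does not increase. If $j\ge2$ and $j'\ge1$, the expectation of $H$ is multiplied by $(1-1/j')/(1-1/j)\le1$. If $j\le1$ or $j'=0$, then $H$ becomes $0$. With probability at least $1/2$ we have $j'\le j/2$, and the factor is then at most $1-1/N$. Thus this operation multiplies $\mathbb EH$ by at most $1-1/(2N)$.

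Now suppose resampling follows. Let $A$ be the share of weight held by live particles with plan bit $1$. Then $X(1-N\gamma)\le A\le X$. The fraction $A'$ of offspring of these particles has mean $A$, and the new value of $X$ is either $A'$ or $0$. Hence $\mathbb EX$ does not increase. By concavity, the new expectation of $H$ is at most $A(1-A)\le H+N\gamma$.

After $h$ rounds,

$$\mathbb EH\le e^{-h/(2N)}+hN\gamma\le n^{-2}+hn\gamma .$$

A positive $X$ is at least $1/N$, so $\mathbf 1\{X>0\}\le X+NH$. For large $n$, this gives $\mathbb P(X>0)\le2/3$. Outside $\mathcal B$, a correct output requires $X>0$ after the rounds of every phase. The accuracy given $I=0$ is therefore at most $(2/3)^m+Tn^2\gamma=O(1/n)$.

**MH with many updates.** From any other response, the chain enters the trap with probability $\delta/T$. It leaves the trap with probability at most $\gamma/T$. After $N$ updates, it is outside the trap with probability at most $(1-\delta/T)^N+\gamma/\delta$. This is $O(1/n)$ for $N\ge nT$.

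**MH with few updates.** Draw in advance the retained lengths $i_1,\dots,i_N$ and an independent seed for each update. A seed specifies a $q$-continuation of any given prefix.

Take the last accepted update. Then take the last accepted update before it with a strictly smaller retained length, and continue in this way. The final response is obtained from the initial response by applying only these updates. Their retained lengths increase strictly in time.

For any fixed subsequence of updates, applying it without acceptance tests yields a response with distribution $q$, conditional on the retained lengths. The first-moment count of increasing subsequences (Hammersley, 1972) now gives, for every event $E$,

$$\mathbb P(\text{output}\in E)\le q(E)\sum_{j\ge0}\binom Nj\frac1{j!}\le q(E)\sum_{j\ge0}\frac{N^j}{(j!)^2}\le q(E)\,e^{2\sqrt N}.$$

For $N<nT$, the accuracy is thus at most $2^{-(T-2)/2}e^{2\sqrt{nT}}$. Since $T=\Theta(n\log^2n)$, this is $O(1/n)$. ∎
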